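# Sharp thresholds of random hesitant fuzzy soft $m\beta$-covering approximation spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hesitant fuzzy soft $\beta$-coverings build rough approximations from tables of expert scores. Lu proved that the resulting neighborhoods are reflexive and transitive for three inclusion relationships, and observed that reflexivity can fail for the mean inclusion. This article determines how far these propositions extend to the mean inclusion on random tables with $n$ objects, $k$ parameters and $L\geqslant2$ independent scores per entry, where $\ln k$ has the order of $\ln n$. If the mean of $\beta$ is below the expected score, they hold once $L$ passes a threshold of order $\ln(nk)$. If it is above, they fail for every $L$. If the two are equal, they hold in a window from order $\ln^2(nk)$ to order $k\ln^2k/\ln n$. All thresholds are obtained with their exact leading constants. For a bounded number of experts, almost every table is a covering in which every hesitant soft neighborhood is empty.

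## 1. Introduction

Pawlak's rough sets [11] describe a set of objects by a lower and an upper approximation. When equivalence classes are replaced by general neighborhoods, two properties become decisive [13]. Reflexivity places every set between its approximations, and transitivity then makes the approximations idempotent.

Both properties hold for the crisp neighborhoods of Ma's fuzzy $\beta$-coverings [9]. That model has been extended to fuzzy soft sets [14], hesitant fuzzy sets [4, 15] and interval-valued fuzzy soft sets [7].

A hesitant fuzzy set [12] gives several scores to each object, and such lists of scores can be compared in many ways [8, 10]. Lu et al. [8] distinguished six inclusion relationships. Among them, the mean inclusion $\subset_m$ expresses the usual practice of comparing average scores.

The closest earlier work is Lu [6], which defines a covering approximation space for each of the six relationships. It proves reflexivity and transitivity for $\subset_p$, $\subset_a$ and $\subset_n$. For $\subset_m$ it gives counterexamples to reflexivity and no transitivity result. These examples leave open whether the missing propositions fail only on exceptional tables, and whether consulting more experts restores them.

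We answer both questions for tables of independent, identically distributed scores. Let the scores have expectation $\nu$ and variance $\sigma^2$, and let $\mu=mean[\beta]$.

(i) If $\mu<\nu$, the propositions hold above the threshold $L=\ln(nk)/\ln(1/q)$, where $q$ is an explicit constant, and reflexivity fails below it.

(ii) If $\mu=\nu$, reflexivity appears and transitivity disappears at, respectively,
$$L=\frac{\pi(1-\nu)^2}{2\sigma^2}\ln^2(nk)\qquad\text{and}\qquad L=\Big(\frac72-\sqrt{10}\Big)\frac{(1-\nu)^2}{2\sigma^2}\,\frac{k\ln^2k}{\ln n}.$$

(iii) If $\mu>\nu$, no number $L\geqslant2$ of experts gives reflexivity.

We also find the threshold for the table to be a covering. The proofs use classical tools, namely Cramér's change of measure, moderate deviations, Harris's inequality and the second moment method. The idea that the rarest part of a configuration decides its threshold comes from random graphs [1] and random intersection graphs [5]. We know of no earlier threshold results for hesitant fuzzy coverings.

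Section 2 collects definitions and estimates. Section 3 proves the thresholds for neighborhoods and coverings. Section 4 applies them to rough approximations, and Section 5 concludes.

## 2. Basic knowledge of hesitant fuzzy soft $m\beta$-coverings

As in [6], the symbols $\sqcap$ and $\sqsubset$ denote intersection and (not necessarily strict) inclusion of classical sets. The sets $U$ of objects and $A$ of parameters are finite, with $|U|=n$ and $|A|=k$.

### 2.1. Reviews of hesitant fuzzy sets and neighborhoods

**Definition 2.1** [8, 12]. A hesitant fuzzy element is a finite nonempty list $W$ of scores in $[0,1]$, with least score $W^-$ and greatest score $W^+$.

(1) The intersection $\bigcap_jW_j$ consists of all scores of the $W_j$ that are at most $\min_jW_j^+$.

(2) The union $\bigcup_jW_j$ consists of all scores of the $W_j$ that are at least $\max_jW_j^-$.

(3) $\beta\subset_mW$ means $mean[\beta]\leqslant mean[W]$.

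A hesitant fuzzy soft set $(F,A)$ is a table with entries $W_{e,x}=F(e)(x)$. The entries with a given $x$ form the *column* of $x$. Throughout, $\beta$ is fixed and $\mu=mean[\beta]\in(0,1)$.

**Definition 2.2** [6]. (1) An object $x$ is covered if $\beta\subset_m\bigcup_{e\in A}W_{e,x}$. The table is an $m\beta$-covering if every object is covered.

(2) Let $A_x=\{e\in A:\beta\subset_mW_{e,x}\}$. If $A_x\neq\emptyset$, put
$$\widetilde{SN}_x(y)=\bigcap_{e\in A_x}W_{e,y},\qquad \overline{SN}_x=\{y\in U:\beta\subset_m\widetilde{SN}_x(y)\}.$$
If $A_x=\emptyset$, these neighborhoods are undefined and are called *Null*.

We write $x\to y$ if $A_x\ne\emptyset$ and $y\in\overline{SN}_x$. In particular, reflexivity of $\to$ requires that no neighborhood is Null.

**Example 2.3.** (1) The following data come from [6, Example 3.15]. Let $U=\{x\}$ and $\mu=0.3$, with entries $\{0.5,0.1\}$ and $\{0.3,0.3\}$. This is a covering and $A_x=A$. The intersection discards the score $0.5$, so $\overline{SN}_x=\emptyset$.

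(2) Let $\mu=0.5$ in Table 1. This is a covering and $\to$ is reflexive. Good scores compensate for a bad one in $\widetilde{SN}_y(z)$, and we have $x\to y\to z$ but $x\not\to z$.

*Table 1. A reflexive covering that is not transitive.*

| | $x$ | $y$ | $z$ |
|---|---|---|---|
| $e_1$ | 0.8, 0.6 | 0.8, 0.6 | 0.8, 0.1 |
| $e_2$ | 0.8, 0.1 | 0.8, 0.6 | 0.8, 0.6 |

For an element $W$ and a level $\tau\in[0,1]$, put
$$D(\tau)=\sum_{w\in W,\,w\leqslant\tau}(w-\mu),\qquad D'(\tau)=\sum_{w\in W,\,w\geqslant\tau}(w-\mu),\qquad D=D(1).$$
Subscripts indicate the entry, so $e\in A_x$ if and only if $D_{e,x}\geqslant0$. Put
$$S_{xy}(\tau)=\sum_{e\in A_x}D_{e,y}(\tau),\qquad S'_x(\tau)=\sum_{e\in A}D'_{e,x}(\tau).$$

**Lemma 2.4.** Let $\tau'\leqslant\mu\leqslant\tau$.

(1) If $A_x\ne\emptyset$, $W_{e,y}^+\geqslant\tau$ for all $e\in A_x$, and $S_{xy}(\tau)\geqslant0$, then $x\to y$.

(2) If $W_{e,y}^+\leqslant\tau$ for some $e\in A_x$ and $S_{xy}(\tau)<0$, then $x\not\to y$.

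(3) If $W_{e,x}^-\geqslant\tau'$ for some $e\in A$ and $S'_x(\tau')\geqslant0$, then $x$ is covered.

(4) If $W_{e,x}^-\leqslant\tau'$ for all $e\in A$ and $S'_x(\tau')<0$, then $x$ is not covered.

**Proof.** Let $\tau_0=\min_{e\in A_x}W_{e,y}^+$. Then $x\to y$ if and only if $S_{xy}(\tau_0)\geqslant0$. The function $S_{xy}$ is nondecreasing on $[\mu,1]$, and $S_{xy}(\tau_0)<0$ if $\tau_0<\mu$. This gives (1) and (2).

Likewise, $x$ is covered if and only if $S'_x(\max_eW_{e,x}^-)\geqslant0$. The function $S'_x$ is nondecreasing on $[0,\mu]$ and nonnegative on $[\mu,1]$. This gives (3) and (4). ∎

### 2.2. Reviews of probability estimates

From now on $n\to\infty$, and $k=k(n)$ satisfies
$$n^{1/C}\leqslant k\leqslant n^C$$
for a constant $C\geqslant1$. An event holds *with high probability* (whp) if its probability tends to 1. It holds *overwhelmingly* if it fails with probability $O(n^{-j})$ for every fixed $j$. Such an estimate survives a union bound over all pairs of objects.

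To prove that an event holds whp, it suffices to show that every subsequence has a further subsequence along which it does. We use this to separate cases.

**Lemma 2.5** [2]. (1) (Hoeffding) If $S$ is a sum of $j$ independent variables, each confined to an interval of length 1, then $P(S-ES\geqslant r)$ and $P(S-ES\leqslant-r)$ are at most $e^{-2r^2/j}$ for $r>0$.

(2) (Chernoff) If $S$ is binomial and $0<\theta\leqslant1$, then $P(|S-ES|\geqslant\theta ES)\leqslant2e^{-\theta^2ES/3}$.

(3) (Harris) Two events that are both increasing, or both decreasing, in a family of independent real variables are nonnegatively correlated.

**Lemma 2.6.** (1) Let $\xi_1,\dots,\xi_k$ be independent and identically distributed, with every moment bounded as $n\to\infty$. Then overwhelmingly $|\sum_i\xi_i-kE\xi_1|\leqslant k^{2/3}$.

(2) Let $\zeta$ be a sum of independent centered variables whose absolute values are uniformly $o(1/\ln n)$. Suppose that $2\ln n\cdot\operatorname{Var}\zeta\to s\in(0,\infty)$. Then, for fixed real $\theta$ and fixed $r>0$,
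$$E\,n^{\theta\zeta}=n^{s\theta^2/4+o(1)},\qquad P(\zeta\geqslant r)=n^{-r^2/s+o(1)}.$$

**Proof.** (1) Expanding the $2j$-th power of the centered sum shows that its expectation is $O(k^j)$. Markov's inequality bounds the failure probability by $O(k^{-j/3})$ for every $j$.

(2) For each summand $\xi$, Taylor's formula gives $\ln E\,n^{\theta\xi}=(\frac12+o(1))\theta^2\ln^2n\operatorname{Var}\xi$, uniformly. Summing proves the first estimate. The Gärtner–Ellis theorem [3, Theorem 2.3.6], with speed $\ln n$, then gives the second, with rate $\sup_\theta(\theta r-s\theta^2/4)=r^2/s$. ∎

We call $s$ the *scale* of $\zeta$. Since (2) applies to arbitrary sequences, its error terms are uniform whenever its hypotheses hold uniformly.

## 3. Random hesitant fuzzy soft sets and their $m\beta$-neighborhoods

### 3.1. Random hesitant fuzzy soft sets

**Definition 3.1.** Fix a distribution function $G$ that is continuous and strictly increasing on $[0,1]$, with $G(0)=0$ and $G(1)=1$. In the *random table with $L=L(n)\geqslant2$ experts*, each entry consists of $L$ scores, and all $nkL$ scores are independent with distribution $G$. A score $w$ has expectation $\nu$ and variance $\sigma^2$, and we put $h=1-\nu$.

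The scores are almost surely distinct. Hence it does not matter whether repeated scores are retained, as in [6], or identified, as in [12].

**Definition 3.2.** (1) Let $\varphi(\tau)=E[(w-\mu)1_{w\leqslant\tau}]$. This function is continuous and strictly increasing on $[\mu,1]$, with $\varphi(\mu)<0$ and $\varphi(1)=\nu-\mu$. If $\mu<\nu$, let $\tau^*\in(\mu,1)$ be its zero and put $q=G(\tau^*)$. Define
$$\Lambda(N)=\begin{cases}\dfrac{\ln N}{\ln(1/q)},&\mu<\nu,\\[2mm] \dfrac{\pi h^2}{2\sigma^2}\ln^2N,&\mu=\nu.\end{cases}$$

(2) Put
$$K=\frac{k\ln^2k}{2\sigma^2\ln n},\qquad\gamma=\frac72-\sqrt{10}=0.3377\ldots$$

(3) If $\mu>\nu$, the function $\psi(\tau)=E[(w-\mu)1_{w\geqslant\tau}]$ increases strictly on $[0,\mu]$ and has a zero $\tau_*\in(0,\mu)$. Put $q'=1-G(\tau_*)$.

**Example 3.3.** For uniform scores and $\mu<1/2$, we have $q=2\mu$. The choice $\beta=\{0.5,0.4,0.3\}$ used in [6] gives $\Lambda(N)=\ln N/\ln1.25$.

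Below, $\varepsilon\in(0,1)$ is fixed, $W$ is a random entry, and
$$\rho=P(D\geqslant0),\qquad v(\tau)=E[D(\tau)1_{D\geqslant0}].$$
As $L\to\infty$, we have $\rho\to1$ if $\mu<\nu$ and $\rho\to1/2$ if $\mu=\nu$. Thus $\rho$ is bounded away from zero when $\mu\leqslant\nu$, and also when $L$ is bounded. In these cases, overwhelmingly no neighborhood is Null.

The sum $S_{xy}(\tau)=\sum_{e\in A}1_{D_{e,x}\geqslant0}D_{e,y}(\tau)$ has $k$ independent, identically distributed terms in $[-L,L]$. By Lemma 2.6 (1), for any deterministic $\tau=\tau(n)$, overwhelmingly
$$|S_{xx}(\tau)-kv(\tau)|\leqslant Lk^{2/3},\qquad|S_{xy}(\tau)-k\rho L\varphi(\tau)|\leqslant Lk^{2/3}\quad(x\neq y).\tag{3.1}$$

### 3.2. Reflexivity of $m\beta$-neighborhoods

For $0<t<L$, put $\tau_t=G^{-1}(1-t/L)$. An entry has on average $t$ scores above $\tau_t$, and
$$P(W^+\leqslant\tau_t)=(1-t/L)^L\leqslant e^{-t}.\tag{3.2}$$
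This probability is $e^{-(1+o(1))t}$ when $t=o(L)$.

**Lemma 3.4.** If $\mu=\nu$, $t\to\infty$ and $t=o(L)$, then
$$L\varphi(\tau_t)=-(1+o(1))ht,\qquad v(\tau_t)=(1+o(1))\sigma\sqrt{\frac L{2\pi}}-(1+o(1))\frac{ht}2.$$

**Proof.** Let $T=D-D(\tau_t)$. Since $\tau_t\to1$, we have $ET=(1+o(1))ht$ and $\operatorname{Var}T\leqslant t$. The first formula follows from $ED=0$.

The variable $D/(\sigma\sqrt L)$ has second moment 1 and is asymptotically standard normal. Hence $E[D1_{D\geqslant0}]=(1+o(1))\sigma\sqrt{L/(2\pi)}$. By the Cauchy–Schwarz inequality, $|E[T1_{D\geqslant0}]-\rho ET|\leqslant\sqrt t$. Subtracting gives the second formula. ∎

**Proposition 3.5.** Let $\mu\leqslant\nu$. Each of the following holds whp.

(1) If $L\leqslant(1-\varepsilon)\Lambda(k)$, then $\overline{SN}_x=\emptyset$ for all $x$.

(2) If $L\leqslant(1-\varepsilon)\Lambda(nk)$, then $\to$ is not reflexive.

(3) If $L\geqslant(1+\varepsilon)\Lambda(nk)$, then $\to$ is reflexive. If also $\mu<\nu$, then $\overline{SN}_x=U$ for all $x$.

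**Proof.** (1) and (2). Take $N=k$ for (1) and $N=nk$ for (2). We first find a level $\tau\geqslant\mu$ and a constant $\eta>0$ such that, for large $n$,
$$v(\tau)\leqslant-\eta,\qquad\rho L\varphi(\tau)\leqslant-\eta,\qquad P(W^+\leqslant\tau,\ D\geqslant0)\geqslant N^{-1+\eta}.\tag{3.3}$$

(i) Suppose $L$ is constant. Since $L\geqslant2$, with positive probability $D\geqslant0$ and some score is below $\mu$. So $v(\mu)<0$, and also $\varphi(\mu)<0$. By continuity, both remain negative at some fixed $\tau>\mu$. The probability in (3.3) is at least the constant $(G(\tau)-G(\mu))^L$.

(ii) Suppose $L\to\infty$ and $\mu<\nu$. Choose $\tau$ with $G(\tau)=q(1-L^{-1/2})$. Then $\tau\to\tau^*$ and
$$L\varphi(\tau)=-(q(\tau^*-\mu)+o(1))\sqrt L.$$
Hoeffding's inequality gives $1-\rho\leqslant e^{-2(\nu-\mu)^2L}$, so $v(\tau)=L\varphi(\tau)+o(1)$. Moreover,
$$P(W^+\leqslant\tau)=q^Le^{-O(\sqrt L)}\geqslant N^{-1+\varepsilon-o(1)}.$$
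Given $W^+\leqslant\tau$, the scores remain independent, their variance tends to a positive constant, and $D$ has expectation $O(\sqrt L)$. By the central limit theorem, the conditional probability of $D\geqslant0$ is bounded away from zero. This proves (3.3).

(iii) Suppose $L\to\infty$ and $\mu=\nu$. Fix $\delta>0$ with $(1+\delta)\sqrt{1-\varepsilon}\leqslant1-\delta$, and take $\tau=\tau_t$, where
$$t=(1+\delta)\frac\sigma h\sqrt{\frac{2L}\pi}\leqslant(1-\delta)\ln N.$$
By Lemma 3.4, both $v(\tau)$ and $L\varphi(\tau)$ are negative and of order $\sqrt L$. Also $P(W^+\leqslant\tau)\geqslant N^{-1+\delta-o(1)}$. The conditional argument in (ii) again proves (3.3).

In every case $L=O(\ln^2n)$. By (3.1) and (3.3), overwhelmingly $S_{xy}(\tau)<0$ for all $x,y$.

If $N=nk$, then whp one of the $nk$ independent entries has $W_{e,x}^+\leqslant\tau$ and $D_{e,x}\geqslant0$. Lemma 2.4 (2) gives $x\not\to x$.

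If $N=k$, fix $x,y$, possibly equal. Each parameter independently satisfies $e\in A_x$ and $W_{e,y}^+\leqslant\tau$ with probability at least $\rho k^{-1+\eta}$. Overwhelmingly some parameter does, and then $x\not\to y$.

(3) Suppose $\mu<\nu$. Fix $\tau>\tau^*$ with $G(\tau)^{1+\varepsilon}\leqslant q^{1+\varepsilon/2}$. Then $G(\tau)^L\leqslant(nk)^{-1-\varepsilon/2}$, so whp every entry has $W^+>\tau$. Since $\rho\to1$, both $v(\tau)/L$ and $\rho\varphi(\tau)$ tend to $\varphi(\tau)>0$. By (3.1) and Lemma 2.4 (1), whp $x\to y$ for all $x,y$.

Suppose $\mu=\nu$. Take $t=(1+\delta)\ln(nk)$, where $1<1+\delta<\sqrt{1+\varepsilon}$. By (3.2), whp every entry has $W^+>\tau_t$. We have
$$\frac{ht}2\leqslant\frac{1+\delta}{\sqrt{1+\varepsilon}}\,\sigma\sqrt{\frac L{2\pi}},$$
so Lemma 3.4 gives $v(\tau_t)\geqslant\eta\sqrt L$ for a constant $\eta>0$. Since $|ED(\tau_t)|=O(\sqrt L)$, Hoeffding's inequality shows that every moment of $D(\tau_t)1_{D\geqslant0}/\sqrt L$ is bounded. By Lemma 2.6 (1), overwhelmingly $S_{xx}(\tau_t)>0$ for all $x$. Lemma 2.4 (1) gives reflexivity. ∎

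**Proposition 3.6.** Let $\mu>\nu$.

(1) If $L$ is bounded, then whp $\overline{SN}_x=\emptyset$ for all $x$.

(2) For every sequence $L\geqslant2$, whp $\to$ is not reflexive.

**Proof.** (1) Case (i) of the preceding proof, and the deduction from (3.3), do not use $\mu\leqslant\nu$.

(2) By (1), we may assume $L\to\infty$. Hoeffding's inequality gives $\rho\leqslant e^{-2(\mu-\nu)^2L}$. If $L\geqslant\ln k/(\mu-\nu)^2$, then $k\rho\to0$, and whp a given object has a Null neighborhood. So assume $L=O(\ln n)$.

Choose $\lambda>0$ so that the distribution $dG_\lambda\propto e^{\lambda w}dG$ has expectation $\mu$. Let $P_\lambda$ be the law of an entry with independent $G_\lambda$-scores. Let $Q$ be the law of an original entry conditioned on $D\geqslant0$. Then
$$dQ=\kappa^{-1}e^{-\lambda D}1_{D\geqslant0}\,dP_\lambda,\qquad e^{-2\lambda\sqrt L}\leqslant\kappa\leqslant1$$
for large $L$. The lower bound on the normalizing constant $\kappa$ holds because $P_\lambda(0\leqslant D\leqslant\sqrt L)$ is bounded away from zero.

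Put $b=\max\{36\lambda,24/(1-\mu)\}$ and choose $\tau$ with $G_\lambda(\tau)=1-b/\sqrt L$. Then $\tau\to1$. By Chernoff's inequality and the density formula, the $Q$-probability of fewer than $b\sqrt L/2$ scores above $\tau$ is at most $2e^{-\lambda\sqrt L}$. Also $Q(D>3\sqrt L)\leqslant e^{-\lambda\sqrt L}$. Outside these two events,
$$D(\tau)\leqslant3\sqrt L-\frac{1-\mu}2\cdot\frac{b\sqrt L}2\leqslant-3\sqrt L.$$
Since $|D(\tau)|\leqslant L$, it follows that $E_QD(\tau)\leqslant-2\sqrt L$ for large $L$.

Next, $P_\lambda(W^+\leqslant\tau)=e^{-O(\sqrt L)}$. Conditioned on this event, $D$ has expectation $O(\sqrt L)$ and variance of order $L$. The central limit theorem gives
$$Q(W^+\leqslant\tau,\ D\leqslant\sqrt L)\geqslant e^{-\lambda\sqrt L}P_\lambda(W^+\leqslant\tau,\ 0\leqslant D\leqslant\sqrt L)=e^{-O(\sqrt L)}.\tag{3.4}$$

Condition on a set $A_x$ with at least two elements. Its entries are independent with law $Q$. Let $\bar D$ be the average of $D(\tau)$ over all of them except the first. Markov's inequality, applied to $\bar D+L\geqslant0$, gives
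$$P(\bar D<-\sqrt L)\geqslant1-\frac{L-2\sqrt L}{L-\sqrt L}\geqslant L^{-1/2}.$$
If this event occurs and the first entry satisfies the event in (3.4), then $S_{xx}(\tau)<0$, and Lemma 2.4 (2) gives $x\not\to x$.

We also have $x\not\to x$ when $A_x=\emptyset$, while $P(|A_x|=1)=k\rho(1-\rho)^{k-1}\leqslant1/2$. Hence $P(x\not\to x)\geqslant e^{-O(\sqrt L)}=n^{-o(1)}$. These $n$ events depend on different columns, so whp one occurs. ∎

### 3.3. Transitivity of $m\beta$-neighborhoods

In this subsection $\mu=\nu$. If $L<(\ln n)^{3/2}$, then whp all neighborhoods are empty by Proposition 3.5 (1). In the lemma and proofs below, we therefore assume $L\geqslant(\ln n)^{3/2}$. Put
$$u=\sigma\sqrt{\frac{kL\ln n}2},\qquad d_{e,y}=\frac{D_{e,y}}u,\qquad c=\frac{hk\ln k}{2u}=h\sqrt{\frac KL}.$$
For $x\ne y$, define
$$Y_{xy}=\sum_{e\in A_x}d_{e,y},\qquad Z_y=\rho\sum_{e\in A}d_{e,y},\qquad R_{xy}=Y_{xy}-Z_y=\sum_{e\in A}(1_{e\in A_x}-\rho)d_{e,y}.$$

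Call an object $y$ *typical* if
$$\big||A_y|-\rho k\big|\leqslant k^{2/3},\qquad\max_e|D_{e,y}|\leqslant\sqrt L\ln n,\qquad\Big|\sum_eD_{e,y}^2-kL\sigma^2\Big|\leqslant Lk^{2/3}.$$
Call a pair $y\ne z$ typical if both objects are typical and
$$\big||A_y\sqcap A_z|-\rho^2k\big|\leqslant k^{2/3},\qquad\Big|\sum_eD_{e,y}D_{e,z}\Big|\leqslant Lk^{2/3}.$$
By Hoeffding's inequality and Lemma 2.6 (1), overwhelmingly all pairs are typical. Since $\rho\to1/2$, Lemma 2.6 (2) applies in the following two ways.

**(A)** For bounded deterministic weights $\alpha_e$, the sum $\sum_e\alpha_ed_{e,y}$ has scale $\lim(4/k)\sum_e\alpha_e^2$. Its independent summands come from the individual scores and are $O(1/u)$. Thus $Z_y$ has scale 1, and $Y_{xy}$ has scale 2 given a typical column $x$.

**(B)** Given the columns of a typical pair $y,z$, and for $x\notin\{y,z\}$, the sum $\alpha R_{xy}+\alpha'R_{xz}$ has scale $\alpha^2+\alpha'^2$. Its independent summands come from the indicators $1_{e\in A_x}$ and are $O(\sqrt{\ln n/k})$. For $R_{xy}$ alone, it suffices to condition on a typical column $y$.

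Fix $\delta\in(0,1/4]$ and put $t_\pm=(1\pm\delta)\ln k$. Call $y$ *high* if $W_{e,y}^+>\tau_{t_+}$ for all $e$. This event is increasing in the scores, and by (3.2) its probability is at least $1-k^{-\delta}$.

**Lemma 3.7.** Overwhelmingly, the following hold for all $x\neq y$.

(1) If $x\to y$, then $Y_{xy}\geqslant(1-2\delta)c$.

(2) If $y$ is high and $Y_{xy}\geqslant(1+2\delta)c$, then $x\to y$.

**Proof.** Condition on a typical column $x$. The number of scores above $\tau_{t_\pm}$ in the entries $W_{e,y}$, $e\in A_x$, is binomial with expectation $|A_x|t_\pm$. By Chernoff's inequality, it is overwhelmingly $(1+o(1))kt_\pm/2$. Each such score exceeds $\nu$ by $h-o(1)$. Hence
$$S_{xy}(\tau_{t_\pm})=u\big(Y_{xy}-(1\pm\delta+o(1))c\big).$$
Lemma 2.4 (1) now gives (2). Since $P(W^+\leqslant\tau_{t_-})=k^{-1+\delta+o(1)}$, overwhelmingly some $e\in A_x$ has $W_{e,y}^+\leqslant\tau_{t_-}$. Lemma 2.4 (2) gives (1). ∎

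Let $c_*=(2+\sqrt{10})/3$. This is the positive root of
$$\frac{r^2}2+(r-1)^2=2,\tag{3.5}$$
and $c_*^{-2}=\gamma$.

**Proposition 3.8.** Let $\mu=\nu$.

(1) If $L\leqslant(1-\varepsilon)h^2K/4$, then whp $\overline{SN}_x\sqsubset\{x\}$ for all $x$.

(2) If $L\leqslant(1-\varepsilon)\gamma h^2K$, then whp there are no distinct $x,y,z$ with $x\to y\to z$.

**Proof.** (1) Choose constants $\delta$ and $r>2$ with $(1-2\delta)c\geqslant r$. By (A), $P(Y_{xy}\geqslant r)\leqslant n^{-r^2/2+o(1)}=o(n^{-2})$. Apply a union bound and Lemma 3.7 (1).

(2) Choose constants $\delta$ and $r\in(c_*,2)$ with $(1-2\delta)c\geqslant r$. Put $a=r-1\in(0,1)$. By Lemma 3.7 (1), it suffices to exclude distinct $x,y,z$ with $Y_{xy}\geqslant r$ and $Y_{yz}\geqslant r$.

Fix $y\ne z$ and condition on a typical column $y$. By (B), $E\,n^{2R_{xy}}=n^{1+o(1)}$. Markov's inequality gives
$$P(Y_{xy}\geqslant r)\leqslant n^{1-2(r-Z_y)+o(1)}.$$
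Since $\min\{1,p\}\leqslant p^a$ for $p\geqslant0$, the probability that this happens for some $x\notin\{y,z\}$ is at most
$$\min\{1,n^{2(Z_y-a)+o(1)}\}\leqslant n^{2a(Z_y-a)+o(1)}.$$
The event $Y_{yz}\geqslant r$ is conditionally independent of this one and has probability $n^{-r^2/2+o(1)}$.

Now average over column $y$, using $E\,n^{2aZ_y}=n^{a^2+o(1)}$, and sum over $y,z$. The resulting bound is
$$n^{2-r^2/2-(r-1)^2+o(1)}+o(1).$$
It tends to zero because $r>c_*$. ∎

**Proposition 3.9.** Let $\mu=\nu$.

(1) If $L\geqslant(1+\varepsilon)h^2K/4$, then whp $y\to z$ for some $y\ne z$.

(2) If $L\geqslant(1+\varepsilon)\gamma h^2K$, then whp there are distinct $x,y,z$ with $x\to y\to z$ and $x\not\to z$.

**Proof.** We may assume $c\to c_0$, where $c_0<2$ in (1) and $c_0<c_*$ in (2).

First suppose $c_0>0$. Choose $\delta<1/10$ so small that $r=(1+3\delta)c_0$ satisfies the same strict bound as $c_0$. Put $b=r/2<1$, and choose $a\in(0,1)$ with $a^2+2b^2<2$.

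In (2) we also require $g=r-a\in(0,1)$. By (3.5), any $a$ slightly larger than $\max\{0,r-1\}$ meets both requirements. Finally, choose $\eta\in(0,b)$ with
$$a^2+\eta<1,\quad a^2+2b^2+\eta<2,\quad b^2+2b\eta<1,\quad b+2\eta<(1-3\delta)c_0.\tag{3.6}$$
Split $U$ into parts $U_1,U_2,U_3$, each of size at least $\lfloor n/3\rfloor$. We reveal their columns in the order $U_2,U_3,U_1$.

*Step 1: candidates for $y$.* By (A) and Harris's inequality, an object $y\in U_2$ is high and has $Z_y\geqslant a$ with probability $n^{-a^2+o(1)}$. The columns are independent. So whp there is a set $B$ of $\lceil n^{1-a^2-\eta}\rceil$ such objects, with all pairs typical. Condition on the columns of $U_2$ and fix such a set.

*Step 2: the choice of $z$.* Fix $z\in U_3$. For $y\in B$, put $Y'_{yz}=\sum_{e\notin A_y}d_{e,z}$. Let $E_y$ be the event that
$$z\text{ is high},\qquad r\leqslant Y_{yz}<r+\eta,\qquad Y'_{yz}<\eta/2.$$
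By (A) and Harris's inequality, $z$ is high and $Y_{yz}\geqslant r$ with probability $n^{-2b^2+o(1)}$. The variables $Y_{yz}$ and $Y'_{yz}$ are independent and have scale 2. Therefore
$$P(Y_{yz}\geqslant r+\eta)=n^{-(r+\eta)^2/2+o(1)},\qquad P(Y_{yz}\geqslant r,\ Y'_{yz}\geqslant\eta/2)=n^{-2b^2-\eta^2/8+o(1)}.$$
Both are of smaller order, so $P(E_y)=n^{-2b^2+o(1)}$. On $E_y$, for large $n$,
$$Z_z=\rho(Y_{yz}+Y'_{yz})\leqslant b+\eta.\tag{3.7}$$

If $E_y$ and $E_{y'}$ both occur for $y\ne y'$, then
$$Y_{yz}+Y_{y'z}-Z_z\geqslant3b-\eta.$$
The left side has weights $1_{e\in A_y}+1_{e\in A_{y'}}-\rho$. These tend to $3/2$, $1/2$ and $-1/2$ on proportions $1/4$, $1/2$ and $1/4$ of the parameters, respectively. Its scale is thus 3, and
$$P(E_y\text{ and }E_{y'})\leqslant n^{-3b^2+2b\eta+o(1)}.$$

Let $J$ count the $y\in B$ for which $E_y$ occurs. The Cauchy–Schwarz inequality gives
$$P(J>0)\geqslant\frac{(EJ)^2}{E(J^2)}\geqslant n^{-o(1)}\min\big\{n^{1-a^2-\eta-2b^2},\ n^{-b^2-2b\eta}\big\}.$$
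By (3.6), both exponents exceed $-1$. The trials for different $z\in U_3$ are conditionally independent, so whp $E_y$ occurs for some $y\in B$ and $z\in U_3$. Since $r\geqslant(1+2\delta)c$ for large $n$, Lemma 3.7 (2) gives $y\to z$. This proves (1).

*Step 3: the choice of $x$.* Condition also on the columns of $U_3$, and fix a pair $y,z$ from Step 2. Whp it is typical, because all pairs are. For $x\in U_1$, (B) gives $P(R_{xy}\geqslant g)=n^{-g^2+o(1)}$ and
$$P(R_{xy}\geqslant g,\ R_{xz}\geqslant\eta)\leqslant P(gR_{xy}+\eta R_{xz}\geqslant g^2+\eta^2)=n^{-g^2-\eta^2+o(1)}.$$
Since $g<1$, whp some $x\in U_1$ has $R_{xy}\geqslant g$ and $R_{xz}<\eta$. For this $x$, Step 1, (3.6) and (3.7) give
$$Y_{xy}\geqslant a+g=r,\qquad Y_{xz}<b+2\eta<(1-2\delta)c.$$
As $y$ is high, Lemma 3.7 gives $x\to y$ and $x\not\to z$. This proves (2).

It remains to treat $c_0=0$, where it suffices to prove (2). Take $\delta=1/4$ and a constant $\eta>0$ with $9\eta^2<1/(4C)$. Consider distinct $x,y,z$. By (A) and Harris's inequality, with probability $n^{-\eta^2/2+o(1)}$ the pair $x,y$ is typical, $y$ is high, and $Y_{xy}\geqslant\eta$.

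Given such columns, the sums of $d_{e,z}$ over $A_y\setminus A_x$, $A_x\setminus A_y$ and $A_x\sqcap A_y$ are independent and have scale 1. With probability $n^{-8\eta^2+o(1)}$, the first is at least $2\eta$, the second is at most $-2\eta$, and the third lies in $(-\eta,\eta)$. Requiring that $z$ is high removes probability at most $n^{-1/(4C)}$, which is of smaller order.

Thus, with probability at least $n^{-9\eta^2}$, both $y$ and $z$ are high, $Y_{xy},Y_{yz}\geqslant\eta$, and $Y_{xz}<0$. Whp this occurs in one of $\lfloor n/3\rfloor$ disjoint, hence independent, triples. Since $c\to0$, Lemma 3.7 completes the proof. ∎

### 3.4. The covering property

**Proposition 3.10.** (1) If $\mu<\nu$, then whp the table is an $m\beta$-covering.

(2) Put $\Gamma=\nu^2K$ if $\mu=\nu$, and $\Gamma=\ln k/\ln(1/q')$ if $\mu>\nu$. The table is whp an $m\beta$-covering if $L\leqslant(1-\varepsilon)\Gamma$, and whp not one if $L\geqslant(1+\varepsilon)\Gamma$.

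**Proof.** With $\psi(\tau)=E[(w-\mu)1_{w\geqslant\tau}]$, Lemma 2.6 (1) gives, overwhelmingly,
$$|S'_x(\tau)-kL\psi(\tau)|\leqslant Lk^{2/3}.\tag{3.8}$$

(1) Since $\psi(0)=\nu-\mu>0$, apply (3.8) and Lemma 2.4 (3) at level 0.

(2) Suppose $\mu>\nu$. If $L\leqslant(1-\varepsilon)\Gamma$, fix $\tau\in(\tau_*,\mu)$ so close to $\tau_*$ that $(1-G(\tau))^L\geqslant k^{-1+\varepsilon/2}$. Overwhelmingly, every column has an entry with $W^-\geqslant\tau$ and has $S'_x(\tau)>0$. Lemma 2.4 (3) applies.

If $L\geqslant(1+\varepsilon)\Gamma$, fix $\tau<\tau_*$ with $(1-G(\tau))^L\leqslant k^{-1-\varepsilon/2}$. Whp a given column has $W^-\leqslant\tau$ in every entry and has $S'_x(\tau)<0$. Lemma 2.4 (4) applies.

Now suppose $\mu=\nu$. If $L<(\ln n)^{3/2}$, choose $\tau$ with $G(\tau)=G(\nu)/(2L)$. Then $\nu-\tau$ is bounded away from zero, and
$$P(W^-\geqslant\tau)\geqslant\tfrac12,\qquad L\psi(\tau)\geqslant\tfrac12G(\nu)(\nu-\tau).$$
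By (3.8) and Lemma 2.4 (3), overwhelmingly every object is covered.

For $L\geqslant(\ln n)^{3/2}$, use the notation of Section 3.3 and put
$$\tau'_\pm=G^{-1}(t_\pm/L),\qquad Z'_x=\frac12\sum_ed_{e,x},\qquad c'=\frac{\nu k\ln k}{2u}=\nu\sqrt{\frac KL}.$$
The variable $Z'_x$ has scale 1. Overwhelmingly, a column has $(1+o(1))kt_\pm$ scores below $\tau'_\pm$, and $\tau'_\pm\to0$. Hence
$$S'_x(\tau'_\pm)=2u\big(Z'_x+(1\pm\delta+o(1))c'\big).$$

If $L\leqslant(1-\varepsilon)\Gamma$, choose $\delta$ and $r>1$ with $(1-2\delta)c'\geqslant r$. Whp $Z'_x>-r$ for all $x$. Since $P(W^-\geqslant\tau'_-)=k^{-1+\delta+o(1)}$, overwhelmingly every column contains such an entry. Lemma 2.4 (3) gives a covering.

If $L\geqslant(1+\varepsilon)\Gamma$, choose $\delta$ and $r\in(0,1)$ with $(1+2\delta)c'\leqslant r$. The events $Z'_x\leqslant-r$ and $\max_eW^-_{e,x}\leqslant\tau'_+$ are decreasing, and the second has probability at least $1-k^{-\delta}$. By Harris's inequality, both occur with probability $n^{-r^2+o(1)}$. Whp they occur for some $x$, which is then not covered by Lemma 2.4 (4). ∎

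## 4. Random hesitant fuzzy soft $m\beta$-covering based rough sets

**Definition 4.1** [6]. Suppose no neighborhood is Null. The lower and upper approximations of $X\sqsubset U$ are
$$\overline{SN}_-(X)=\{x:\overline{SN}_x\sqsubset X\},\qquad\overline{SN}_+(X)=\{x:\overline{SN}_x\sqcap X\neq\emptyset\}.$$

**Definition 4.2.** A table is *regular* if it is an $m\beta$-covering and $\to$ is reflexive and transitive.

A covering is regular exactly when the $m$-versions of Propositions 3.14, 3.16, 3.21–3.23 and 4.12 of [6] all hold in it. Indeed, Propositions 3.14 and 3.21 express reflexivity, and Propositions 3.16 and 3.23 express transitivity. The remaining two are standard consequences of these properties [13].

**Theorem 4.3.** The random table satisfies the following.

(1) Let $\mu<\nu$. It is whp regular if $L\geqslant(1+\varepsilon)\Lambda(nk)$, and whp not regular if $2\leqslant L\leqslant(1-\varepsilon)\Lambda(nk)$.

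(2) Let $\mu=\nu$ and $L^*=\min\{\gamma(1-\nu)^2,\nu^2\}K$. It is whp regular if
$$(1+\varepsilon)\Lambda(nk)\leqslant L\leqslant(1-\varepsilon)L^*.$$
It is whp not regular if $2\leqslant L\leqslant(1-\varepsilon)\Lambda(nk)$ or $L\geqslant(1+\varepsilon)L^*$.

(3) Let $\mu>\nu$. For every sequence $L\geqslant2$, it is whp not regular.

**Proof.** (1) Combine Proposition 3.5 (2) and (3) with Proposition 3.10 (1).

(2) Inside the window, Propositions 3.5 (3) and 3.10 give a reflexive covering. By Proposition 3.8 (2), every chain $x\to y\to z$ repeats an object. Together with reflexivity, this gives transitivity. Below the window, apply Proposition 3.5 (2). Above it, apply Proposition 3.9 (2) or Proposition 3.10 (2), according to which term attains the minimum.

(3) Apply Proposition 3.6 (2). ∎

Proposition 4.14 (1) and (2) of [6] assert, for every $m\beta$-covering, that
$$\overline{SN}_-(\emptyset)=\emptyset,\qquad\overline{SN}_+(U)=U.\tag{4.1}$$
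Each identity is equivalent to the condition that no $\overline{SN}_x$ is empty. Example 2.3 (1) therefore already contradicts them. The next theorem shows that, with few experts, almost every table does.

**Theorem 4.4.** (1) Suppose that $L\geqslant2$ is bounded, or that $\mu\leqslant\nu$ and $2\leqslant L\leqslant(1-\varepsilon)\Lambda(k)$. Then whp the table is an $m\beta$-covering without Null neighborhoods, and
$$\overline{SN}_-(X)=U,\qquad\overline{SN}_+(X)=\emptyset\qquad\text{for every }X\sqsubset U.$$

(2) Let $\mu=\nu$. The identities (4.1) fail whp if $2\leqslant L\leqslant(1-\varepsilon)\Lambda(nk)$, and hold whp if $L\geqslant(1+\varepsilon)\Lambda(nk)$.

**Proof.** (1) Proposition 3.10 gives the covering property, and Null neighborhoods were excluded in Section 3.1. By Propositions 3.5 (1) and 3.6 (1), whp every $\overline{SN}_x$ is empty.

(2) Below the threshold, Proposition 3.5 (2) gives an object with $x\notin\overline{SN}_x$. By Proposition 3.8 (1), its neighborhood is empty. Above the threshold, Proposition 3.5 (3) gives $x\in\overline{SN}_x$ for all $x$. ∎

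**Example 4.5.** Let the scores be uniform, $mean[\beta]=0.5$ and $k=n$. Then $h^2/\sigma^2=3$ and $K=6n\ln n$. As $L$ grows, the table passes through the six phases in Table 2. Each description holds whp when $L$ stays away from the thresholds by factors $1\pm\varepsilon$. The table is a covering in the first five phases and is regular in the third and fourth.

*Table 2. Phases of the uniform random table.*

| $L$ from | $L$ to | Behavior |
|---|---|---|
| $2$ | $\frac{3\pi}2\ln^2n$ | every $\overline{SN}_x$ is empty |
| $\frac{3\pi}2\ln^2n$ | $6\pi\ln^2n$ | $\overline{SN}_x\sqsubset\{x\}$ for all $x$, and some are empty |
| $6\pi\ln^2n$ | $\frac38n\ln n$ | $\overline{SN}_x=\{x\}$ for all $x$ |
| $\frac38n\ln n$ | $\frac{21-6\sqrt{10}}4n\ln n$ | $\to$ is a preorder other than equality |
| $\frac{21-6\sqrt{10}}4n\ln n$ | $\frac32n\ln n$ | $\to$ is reflexive but not transitive |
| $\frac32n\ln n$ | $\infty$ | the table is not an $m\beta$-covering |

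## 5. Conclusion

For random tables, this article determines to leading order the numbers of experts for which the reflexivity and transitivity propositions of [6] extend to the mean inclusion. With few experts, Torra's intersection discards enough high scores to empty every neighborhood. When $mean[\beta]$ equals the expected score, more experts restore reflexivity, but a sufficiently large panel destroys transitivity. The results are asymptotic and assume independent, identically distributed scores. Correlated scores, and the corresponding thresholds for $\subset_s$ and $\subset_t$, are not treated here.
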